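# The Limits of Sign Restrictions in Structural Models Based on Timing and Information Set Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Production function estimators based on timing and information set assumptions can have pseudo-solutions. Ackerberg, Frazer, Kim, Luo, and Su (2023) remove the pseudo-solution of a linear one-input model by assuming that the input increases with productivity. We determine how far this remedy extends. Our model has $k$ flexible inputs, with arbitrary demand functions and any number of unobserved demand shocks. Productivity is AR(1), with i.i.d. innovations that have a positive continuous density and are independent of those shocks. We take as known the distribution of the entire path of inputs and output, net of measurement error. For "tame" production functions, which include Cobb-Douglas, translog, CES, and spline forms, at most $k+1$ values of the persistence parameter are consistent with the data, and at most $k$ satisfy the sign restriction. Both bounds are attained. With one input, the restriction therefore identifies persistence and, under a rank condition, the production function. With two it can fail, even when firms maximize profits. We also characterize the sets of Cobb-Douglas technologies that can survive it together, and show by example that tameness cannot be replaced by smoothness and concavity.

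## 1 Introduction

Much empirical work on production functions handles endogenous inputs by restricting what firms know when they choose them (e.g. Olley and Pakes (1996), Blundell and Bond (2000)). The resulting moment conditions can have several isolated zeros. This was noticed by Ackerberg, Caves, and Frazer (2015, footnote 16) and Kim, Luo, and Su (2019), and it arises in practice: Yang and Kimoto (2026) find four roots of the sample moments in a three-input specification.

Ackerberg, Frazer, Kim, Luo, and Su (AFKLS, 2023) explain the problem and propose a remedy. In their linear one-input model, a persistent shock to input demand can be mistaken for productivity. The mistake reverses the response of the input to productivity, so assuming that this response is positive selects the truth. They also show that $k$ flexible inputs can produce $k$ pseudo-solutions, and they suggest informally that sign restrictions may help with more general input processes. In this paper we ask how much a sign restriction can achieve.

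In the worst case, it removes exactly one solution. Consider $k$ flexible inputs, AR(1) productivity, and production functions in a broad class that we call tame. Whatever the form of input demand, at most $k+1$ values of the persistence parameter fit the data, and at most $k$ survive the sign restriction. A Gaussian Cobb-Douglas model attains both numbers. So the remedy extends very far with one input, but it does not guarantee identification with two. If the production function is only required to be smooth and concave, it can fail even with one.

Two qualifications should be kept in mind. First, we call a parameter a solution if some complete model with that parameter reproduces the data. This is more demanding than solving a moment condition. It makes our examples stronger, since no use of higher moments can resolve them, but our upper bounds do not count every zero of a moment condition. Second, we assume that productivity innovations are i.i.d., have a positive continuous density, and are independent of the other input shocks, whereas AFKLS use mean independence. We also work with output net of measurement error and with the distribution of the whole time path. In exchange, we impose no linearity, invertibility, Markov, or stationarity condition on input demand.

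Our results are related to Sentana (2024), who studies estimation when the identified set is finite, and to Leamer's (1981) use of sign restrictions in simultaneous equations. Separating shocks by their dynamics, up to labels, is the idea behind blind source separation (Belouchrani et al. (1997), Hyvärinen and Morioka (2017)). Those results use invertible mixing, which we do not assume. Nonparametric identification has been obtained from support conditions (Ackerberg, Hahn, and Pan (2022)), from completeness and ordering conditions (Hu and Shum (2012)), and from conditionally independent proxies (Hu, Huang, and Sasaki (2020), Utamaru (2026)). We instead ask what the sign restriction delivers without such conditions. The change of measure, drift argument, and tame geometry in our proofs are standard tools. The new step is to combine counterfactuals from several rival models on a single data distribution.

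Section 2 sets up the model and gives a two-input example. Section 3 contains the main results, and Section 4 draws out their implications for identification. Proofs are in the Appendix.

## 2 The Problem with Several Inputs

Dropping the firm index, let $y_t$ be log output and $x_t\in\mathbb R^k$ log inputs, for $t=0,1,2,\dots$. Consider

$$y_t=f(x_t)+\omega_t,\qquad \omega_t=\rho\,\omega_{t-1}+\xi_t,\qquad x_t=h_t(\omega_t,\kappa),\tag{1}$$

where $f:\mathbb R^k\to\mathbb R$ is continuous and $0<\rho<1$. The unobservable $\kappa$ collects everything else that moves inputs, such as the entire paths of input prices and optimization errors. It can take values in any measurable space, and the $h_t$ are any measurable functions. Inputs are flexible, in that they depend on productivity only through its current value.

**Assumption 1.** *The innovations $\xi_1,\xi_2,\dots$ are i.i.d. with mean zero and a positive continuous density on $\mathbb R$. They are independent of $(\omega_0,\kappa)$, and $E|\omega_0|<\infty$.*

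**Assumption 2 (sign restriction).** *Each component of $h_t(\omega,\kappa)$ is nondecreasing in $\omega$.*

Let $P$ be the distribution of $(x_t,y_t)_{t\ge0}$. A pair $(f,\rho)$ is a **solution** if some model (1) satisfying Assumption 1 generates $P$. It **survives** if that model can be chosen to satisfy Assumption 2 as well. With $I_t$ denoting the history of the data through $t$, every solution satisfies the usual moment condition

$$E\big[y_t-f(x_t)-\rho\,(y_{t-1}-f(x_{t-1}))\mid I_{t-1}\big]=0.\tag{2}$$

Independent i.i.d. measurement error in output changes nothing if its characteristic function is known and nonvanishing, since $P$ can then be recovered by deconvolution.

The linear case shows where the count comes from. Let $(y_t,x_t')'=\Gamma s_t$, where $s_t$ consists of $k+1$ independent Gaussian AR(1) shocks with distinct persistence, and index rows and columns from $0$ to $k$. Suppose $\Gamma$ is invertible and $(\Gamma^{-1})_{j0}\ne0$ for all $j$. Row $j$ of $\Gamma^{-1}$ then gives a Cobb-Douglas solution whose productivity is $s_{jt}/(\Gamma^{-1})_{j0}$. These are the $k+1$ solutions of AFKLS. In solution $j$, the response of input $l$ to productivity is $\theta_{jl}=\Gamma_{lj}(\Gamma^{-1})_{j0}$. Since $\Gamma\Gamma^{-1}$ is the identity,

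$$\theta_0+\theta_1+\dots+\theta_k=0.\tag{3}$$

With one input, (3) says that the two responses have opposite signs. With more, it says only that they cannot all be positive.

For example, let $\omega_t$, $\tilde\omega_t$, and $\kappa_t$ be three such shocks, and set

$$x_{1t}=2.5\,\omega_t+5\,\tilde\omega_t+\kappa_t,\qquad x_{2t}=5\,\omega_t+2.5\,\tilde\omega_t+\kappa_t,\qquad y_t=5\,\omega_t+5\,\tilde\omega_t+1.2\,\kappa_t.$$

Then

$$y_t=0.8\,x_{1t}+0.4\,x_{2t}+\omega_t=0.4\,x_{1t}+0.8\,x_{2t}+\tilde\omega_t.$$

Both solutions survive, and they disagree about which input is twice as important as the other. Only the third solution, with elasticities $(2/3,2/3)$, is eliminated. By continuity, this pattern persists under small changes in $\Gamma$.

Profit maximization does not settle the matter. Using capitals for levels, suppose the firm maximizes

$$e^{\omega}X_1^{0.8}X_2^{0.4}-W_1X_1^2-W_2X_2,$$

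with $W_1=0.4\,e^{-5\tilde\omega-0.8\kappa}$ and $W_2=0.4\,e^{2.5\tilde\omega+0.2\kappa}$. These cost shifters are independent of $\omega$. The objective is strictly concave in $(X_1^2,X_2)$, and its first-order conditions give exactly the inputs above. The second solution is generated by the mirror-image problem. In both economies each input receives 40 percent of revenue, so expenditure data cannot distinguish them either.

## 3 Sign Restrictions in More General Models

We now allow any input process covered by (1), and consider successively larger classes of production functions.

### 3.1 Cobb-Douglas Technologies

For Cobb-Douglas technologies we can say exactly what the sign restriction rules out. Vector inequalities are componentwise.

**Theorem 1.** *Let $\beta_0,\dots,\beta_n\in\mathbb R^k$, and let $\rho_0,\dots,\rho_n\in(0,1)$ be distinct. The following are equivalent.*

*(a) For some $P$ and some intercepts $\alpha_j$, all the pairs $(\alpha_j+\beta_j'x,\rho_j)$ are surviving solutions.*

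*(b) No nonzero $\lambda\in\mathbb R^{n+1}$ satisfies both $\sum_j\lambda_j=0$ and $\sum_j\lambda_j\beta_j\ge0$.*

*(c) Statement (a) holds for a linear model driven by $k+1$ independent stationary Gaussian AR(1) shocks, with every input strictly increasing in each of the $n+1$ productivities.*

Two technologies can thus survive together exactly when each has a strictly higher elasticity than the other for some input. The restriction separates a uniformly steeper technology from a flatter one, but it need not reveal the relative importance of inputs. Any $k$ affinely independent elasticity vectors with the same returns to scale satisfy (b), so $k$ solutions can survive.

### 3.2 Flexible Functional Forms

Equation (3) relies on linearity and on having as many shocks as observables. Our main result shows that the count needs neither.

Call $f$ **tame** if it is definable in the real exponential field. This covers every continuous function built from finitely many arithmetic operations, exponentials, logarithms, powers, and case distinctions by inequalities. Examples are translog and nested CES forms, polynomials of any degree, and splines with finitely many knots. There is no bound on the number of parameters.

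**Theorem 2.** *For any $P$, the solutions with tame $f$ have at most $k+1$ distinct values of $\rho$. The surviving solutions with tame $f$ have at most $k$. For every $k\ge1$, both bounds are attained by linear Gaussian Cobb-Douglas models.*

To see the idea, suppose that $k+1$ solutions with distinct persistence survive. Each supplies a counterfactual, in which its own productivity is raised and inputs rise. Because persistence differs, raising one productivity far enough in advance has comparatively little effect on the other $k$. By taking turns among the solutions, we can steer the $k$ productivity differences close to any target while only ever raising inputs.

Those differences are a function of the inputs. We steer them to a first target, then far away, and then back. Tameness lets us choose the first target so that inputs lie in a fixed bounded box both times it is reached. Since inputs only rise, they must also have been in the box in between, which is impossible.

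### 3.3 Beyond Tame Functions

One might expect economic shape restrictions to do the same job as tameness. They do not.

**Theorem 3.** *Let $k\ge1$, $\beta\in\mathbb R^k$, and $\varepsilon>0$, and let $\rho_0,\dots,\rho_k\in(0,1)$ be distinct. There are a stationary $P$ and an infinitely differentiable $D:\mathbb R\to\mathbb R$, with $|D'|\le\varepsilon$ and $|D''|\le\varepsilon$, such that the $k+1$ functions*

$$f_0(x)=\beta'x,\qquad f_l(x)=\beta'x-D(x_l)\quad(l=1,\dots,k),$$

*with persistence parameters $\rho_0,\dots,\rho_k$, are all surviving solutions.*

Suppose $\beta$ has positive entries summing to less than one. The Hessian in levels has the same signature as $\nabla^2f+\nabla f\nabla f'-\operatorname{diag}(\nabla f)$, which is negative definite at $f_0$. So for small $\varepsilon$, all these technologies are increasing and strictly concave in levels.

In the construction, $D$ oscillates slowly and without bound, so the productivity differences can return to any value while inputs keep rising. The example is artificial. It shows that even with one input, the sign restriction needs support from something other than smoothness and concavity.

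## 4 Identification

### 4.1 One Input

Let $k=1$, and suppose the true $(f,\rho)$ is tame and survives. By Theorem 2, every tame surviving solution has the true $\rho$.

If $(\tilde f,\rho)$ is such a solution, subtracting the two versions of (2) shows that $D=\tilde f-f$ satisfies

$$E[D(x_t)-\rho D(x_{t-1})\mid I_{t-1}]=0\quad\text{for all }t.$$

So $f$ is identified in any tame class in which this forces $D=0$. This rank condition says only that (2) would identify $f$ if $\rho$ were known. For linear $f$ in the AFKLS benchmark, it is their assumption that the two shocks differ in persistence.

### 4.2 Lessons for Several Inputs

With several inputs, it helps to know the direction of their response to productivity. The next result applies to zeros of the moment condition, whether or not they come from a complete model.

**Proposition 1.** *Suppose the data follow (1) and Assumption 1, with $f(x)=\alpha+\beta'x$ and*

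$$h_t(\omega,\kappa)=g_t(\omega,\kappa)\,w+b_t(\kappa),$$

*where $w\in\mathbb R^k$ and $g_t$ is scalar and nondecreasing in $\omega$. Let $(\tilde\alpha+\tilde\beta'x,r)$ satisfy (2) for all $t$, with $r\in(0,1)$ and $r\neq\rho$. Suppose its implied productivity $\tilde\omega_t$ is integrable and that $E[\,|\tilde\omega_t-r\tilde\omega_{t-1}|\mid I_{t-1}]$ is bounded by a constant for all $t$. Then $w'\tilde\beta>w'\beta$.*

For $k=1$ this covers every nondecreasing input demand. It supports, for such zeros, the advice of AFKLS to search below a candidate estimate. For $k>1$, take $w=(1,\dots,1)'$, so that input ratios do not respond to productivity, as under Cobb-Douglas cost minimization at given prices. The truth then has lower returns to scale than every such pseudo-solution.

If elasticities are unrestricted, knowing the direction only approximately is not enough. Given any two linearly independent responses $\theta$ and $\tilde\theta$, choose $d$ with $d'\theta=1$ and $d'\tilde\theta=-1$. Let $x_t=\theta\omega_t+\tilde\theta\tilde\omega_t$ and $y_t=\beta'x_t+\omega_t$, with independent Gaussian AR(1) shocks. Then $\beta+d$ is also a solution, with productivity $\tilde\omega_t$ and response $\tilde\theta$.

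## 5 Conclusion

For tame production functions in model (1), a sign restriction lowers the largest possible number of persistence parameters from $k+1$ to exactly $k$. That is enough with one flexible input, whatever its demand function, and not enough with two. The upper bound uses long time paths and large productivity shocks. We have not shown that it holds for short panels, bounded innovations, or nonlinear laws of motion. We also do not know whether more than $k+1$ values can survive among smooth production functions.

## Appendix

### A.1 Raising Productivity

Fix a solution $(f,\rho)$ with innovation density $p$. Both $\omega_t$ and $\xi_t$ are functions of the data, and $\xi_t$ is independent of $I_{t-1}$. For $1\le t\le T$ and $A\ge0$, define

$$L_t(A)=\frac{p(\xi_t-\rho^{t-T}A)}{p(\xi_t)}.$$

Then $E[L_t(A)\mid I_{t-1}]=1$. Reweighting $P$ by $L_t(A)$ shifts $\xi_t$ by $\rho^{t-T}A$, and hence shifts $\omega_T$ by $A$.

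**Lemma 1.** *For $B\in I_{t-1}$ and any Borel $\varphi$ for which either side is defined,*

$$E[1_B\,L_t(A)\,\varphi(x_T)]=E[1_B\,\varphi(h_T(\omega_T+A,\kappa))].\tag{A.1}$$

*If the solution survives and $\varphi$ is bounded and nondecreasing, then $E[L_t(A)\varphi(x_T)\mid I_{t-1}]\ge E[\varphi(x_T)\mid I_{t-1}]$.*

*Proof.* Work in the model that supports the solution, and condition on $\kappa$, $\omega_0$, and all innovations other than $\xi_t$. These determine $B$, and $\xi_t$ retains the density $p$. A change of variable gives (A.1). Assumption 2 then gives the inequality. ∎

The next lemma bounds the effect of this reweighting on a rival productivity.

**Lemma 2.** *Let $\tilde\omega_t=y_t-\tilde f(x_t)$ and $\zeta_t=\tilde\omega_t-r\tilde\omega_{t-1}$, where $r\in(0,1)$ and $r\ne\rho$. Suppose $E[|\zeta_t|\mid I_{t-1}]\le\mu<\infty$ for all $t$. For each $\varepsilon>0$ there are constants $C$ and $\ell_0\ge0$ such that, for all $1\le t\le T-\ell_0$ and $A\ge0$,*

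$$r^{T-t}E[L_t(A)\,|\zeta_t|\mid I_{t-1}]\le C+\varepsilon A.\tag{A.2}$$

*If also $\tilde\omega_0$ is integrable and $E[\zeta_s\mid I_{s-1}]=0$ for all $s$, then*

$$\big|E[L_t(A)\,\tilde\omega_T]-E[\tilde\omega_T]\big|\le C+\varepsilon A.\tag{A.3}$$

*Proof.* Fix $B\in I_{t-1}$ with positive probability. Until the last paragraph, all expectations are conditional on $B$. The constants $C_1,C_2$ below depend only on $(\rho,r,p,\mu)$. For $s\ge0$ put

$$U_s=\omega_{t+s}-\rho^{s+1}\omega_{t-1},\qquad V_s=\tilde\omega_{t+s}-r^{s+1}\tilde\omega_{t-1}.$$

Thus $U_0=\xi_t$, $U_{s+1}=\rho U_s+\xi_{t+s+1}$, $V_0=\zeta_t$, and $V_{s+1}=rV_s+\zeta_{t+s+1}$. Each $U_s$ has a positive density, and

$$E|U_s|\le \frac{E|\xi_1|}{1-\rho},\qquad E|V_s|\le\frac{\mu}{1-r}.$$

Work in the model supporting $(f,\rho)$, and let $W=(\kappa,\omega_0,\dots,\omega_{t-1})$. This determines $B$ and is independent of $\Xi=(\xi_t,\xi_{t+1},\dots)$. Because inputs depend only on current productivity and $\kappa$, we can write $V_s=v_s(U_s,W)$. Define $m_s(u)=E|v_s(u,W)|$. Then $E[|V_s|\mid\Xi]=m_s(U_s)$, so $m_s$ is finite almost everywhere.

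Since $\big||V_{s+1}|-r|V_s|\big|\le|\zeta_{t+s+1}|$, we have

$$|m_{s+1}(U_{s+1})-r\,m_s(U_s)|\le E[|\zeta_{t+s+1}|\mid\Xi].$$

Take expectations given $U_s$. As $U_s$ and $B$ are $I_{t+s}$-measurable, this gives

$$\int|m_{s+1}(z)-r\,m_s(u)|\,p(z-\rho u)\,dz\le\mu\tag{A.4}$$

for all $u$ in a set $G_s$ of full Lebesgue measure.

We next show that $m_s$ grows at most linearly. Let

$$\delta=\inf_{|d|\le1}\int\min\{p(z),p(z-d)\}\,dz>0.$$

For $u,u'\in G_s$ with $|u-u'|\le1$, (A.4) and the triangle inequality give $r\delta\,|m_s(u)-m_s(u')|\le2\mu$. Chaining through the dense set $G_s$ yields

$$|m_s(u)-m_s(u')|\le\frac{2\mu}{r\delta}\,(1+|u-u'|)\qquad\text{for all }u,u'\in G_s.$$

Averaging over $u'=U_s$ shows that $m_s(u)\le C_1(1+|u|)$ on $G_s$, for every $s$.

Inequality (A.4) also implies $r\,m_s(U_s)\le E[m_{s+1}(U_{s+1})\mid U_s]+\mu$. Iterating along the Markov chain $(U_s)$,

$$r^sm_0(U_0)\le E[m_s(U_s)\mid U_0]+\frac{\mu}{1-r}\le C_2(1+\rho^s|U_0|).$$

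So $m_0(u)\le C_2r^{-s}(1+\rho^s|u|)$ almost everywhere, for every $s\ge0$.

Because $r\ne\rho$, there is an integer $q$, possibly negative, with $C_2(r/\rho)^q\le\varepsilon$. Let $\ell=T-t\ge\ell_0=\max\{q,0\}$, and take $s=\ell-q$. Then

$$r^\ell E[L_t(A)|\zeta_t|]=r^\ell\!\int m_0(u)\,p(u-\rho^{-\ell}A)\,du\le C_2r^q(1+E|\xi_1|)+C_2(r/\rho)^qA.$$

As $B$ was arbitrary, (A.2) follows.

For (A.3), write $\tilde\omega_T=r^T\tilde\omega_0+\sum_{s=1}^Tr^{T-s}\zeta_s$. Reweighting leaves the terms dated before $t$ unchanged in distribution. The terms dated after $t$ remain integrable with mean zero. The term dated $t$ has mean zero under $P$, and (A.2) bounds its reweighted mean. ∎

The rival in Lemma 2 can be any other solution with a different $\rho$, since its innovations are i.i.d. with mean zero and independent of the past.

### A.2 Proofs of Theorem 1 and Proposition 1

*Proof of Theorem 1.* Clearly (c) implies (a).

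Suppose (a) holds but some $\lambda$ violates (b). Put $d=\sum_i\lambda_i\beta_i\ge0$, and choose $j$ with $\lambda_j>0$. With $\omega_{it}$ denoting productivity in solution $i$,

$$d'x_T=\text{constant}-\sum_i\lambda_i\omega_{iT}.$$

Reweight by the $L_t(A)$ of solution $j$. This raises the mean of $\omega_{jT}$ by $A$. By (A.3), for $T-t$ large the mean of $d'x_T$ changes by at most

$$-\lambda_jA+(C+\varepsilon A)\sum_{i\ne j}|\lambda_i|.$$

This is negative for small $\varepsilon$ and large $A$. But (A.1) and Assumption 2 make the change nonnegative. So (a) implies (b).

Now assume (b). The $\beta_j$ are then affinely independent, and $V=\operatorname{span}\{\beta_j-\beta_0\}$ meets the nonnegative orthant only at zero. By Stiemke's lemma, any such subspace is orthogonal to some strictly positive vector $w$. For each $j$, affine independence lets us solve

$$\theta_j'(\beta_i-\beta_j)=1\qquad\text{for all }i\ne j.$$

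Adding a large multiple of $w$ makes $\theta_j$ strictly positive.

Let $u_1,\dots,u_{k-n}$ be a basis of $V^\perp$. Take independent stationary Gaussian AR(1) processes $\omega_0,\dots,\omega_n,\kappa_1,\dots,\kappa_{k-n}$ with distinct persistence, where $\omega_j$ has persistence $\rho_j$. Set

$$x_t=\sum_j\theta_j\omega_{jt}+\sum_lu_l\kappa_{lt},\qquad y_t=\beta_0'x_t+\omega_{0t}.$$

We have $(\beta_i-\beta_0)'\theta_j=1\{j=0\}-1\{j=i\}$. Hence $(\beta_i-\beta_0)'x_t=\omega_{0t}-\omega_{it}$, and $y_t=\beta_i'x_t+\omega_{it}$. Solution $i$ survives, with $\kappa$ consisting of the other $k$ processes. This proves (c). ∎

*Proof of Proposition 1.* Let $d=\tilde\beta-\beta$, so that $d'x_T=\text{constant}+\omega_T-\tilde\omega_T$. By (A.3) with $\varepsilon=1/2$, reweighting raises the mean of $d'x_T$ by at least $A/2-C$, which is positive for large $A$. By (A.1), this increase is the mean of

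$$(d'w)\,[g_T(\omega_T+A,\kappa)-g_T(\omega_T,\kappa)].$$

The bracket is nonnegative, so $d'w>0$. ∎

### A.3 Proof of Theorem 2

Let $(f_i,\rho_i)$, $i=0,\dots,n$, be solutions with distinct $\rho_i$, where $n\ge1$. Write $\omega_{it}$ and $\xi_{it}$ for their productivities and innovations, and put $F=(f_1-f_0,\dots,f_n-f_0)$. Thus $F_i(x_t)=\omega_{0t}-\omega_{it}$.

**Lemma 3.** *There is $R<\infty$ with the following property. For any $c^1,c^2,c^3\in\mathbb R^n$, there are a date $T$ and probability measures $Q_1,Q_2,Q_3$ on the data such that*

$$Q_m\big(\|F(x_T)-c^m\|_\infty\le R\big)\ge3/4\qquad(m=1,2,3).$$

*If all the solutions survive, then $E_{Q_m}\varphi(x_T)$ is nondecreasing in $m$ for every bounded nondecreasing Borel $\varphi$.*

*Proof.* Let $N=n+1$, and for $v\in\mathbb R^N$ define $\Phi(v)=N\max_iv_i-\sum_iv_i$. This function is subadditive, and

$$\max v-\min v\le\Phi(v)\le N(\max v-\min v),\qquad\Phi(v)\le N\|v\|_1.$$

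Apply Lemma 2 with $\varepsilon=1/(2N^3)$ to every ordered pair of solutions. Take common constants $C$ and $\ell_0$, with $C\ge\max_iE|\xi_{i1}|$.

Set $T=3H+\ell_0$, with $H$ chosen below. Divide dates $1,\dots,3H$ into three consecutive phases of length $H$. Phase $m$ has target $b^m=(0,-c^m)\in\mathbb R^N$. Let $M_t=(\rho_i^{T-t}\omega_{it})_{i=0}^n$ be the vector of date-$t$ forecasts of date-$T$ productivities.

At a date $t$ in phase $m$, put $v=M_{t-1}-b^m$. Let $j_t$ be the first index at which $v$ is smallest, and let $A_t=\lfloor\max v-\min v\rfloor$. Let $L_t$ be the weight $L_t(A_t)$ of solution $j_t$. The pair $(j_t,A_t)$ is $I_{t-1}$-measurable and takes countably many values. So $E[L_t\mid I_{t-1}]=1$, and Lemmas 1 and 2 apply on each event where the pair is constant.

Let $Q_m$ have density $\prod_{t\le mH}L_t$ with respect to $P$. If all solutions survive, Lemma 1 shows that each additional factor weakly raises the mean of $\varphi(x_T)$. This proves the last claim.

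For the first claim, write

$$M_t-b^m=v+A_te_{j_t}+\Delta_t,$$

where $e_j$ is a unit vector. Adding $A_te_{j_t}$ does not change the maximum of $v$, so

$$\Phi(v+A_te_{j_t})=\Phi(v)-A_t\le(1-1/N)\,\Phi(v)+1.$$

Under $Q_m$, and given $I_{t-1}$, coordinate $j_t$ of $\Delta_t$ has absolute mean at most $C$. By (A.2), every other coordinate has absolute mean at most $C+\varepsilon A_t$. Since $A_t\le\Phi(v)$ and $N^2\varepsilon=1/(2N)$,

$$E_{Q_m}\Phi(M_t-b^m)\le\gamma\,E_{Q_m}\Phi(M_{t-1}-b^m)+1+N^2C,\qquad\gamma=1-\frac1{2N}.$$

Put $K=2N(1+N^2C)$. Over phase $m$, an initial mean of $a$ therefore falls to at most $\gamma^Ha+K$. Choose $H$ so that $\gamma^H$ times each of

$$N\sum_iE|\omega_{i0}|+\Phi(-b^1),\qquad K+1+\Phi(b^1-b^2),\qquad K+1+\Phi(b^2-b^3)$$

is at most one. Since $Q_m$ and $Q_{m+1}$ agree on $I_{mH}$, induction on $m$ gives

$$E_{Q_m}\Phi(M_{mH}-b^m)\le K+1.$$

Under $Q_m$, each innovation dated after $mH$ has its original distribution. Hence

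$$E_{Q_m}\Phi(M_T-b^m)\le K+1+N\sum_i\frac{E|\xi_{i1}|}{1-\rho_i}.$$

Define $R$ as four times the right side, which does not depend on the targets. Each $F_i(x_T)-c_i^m$ is a difference of two coordinates of $M_T-b^m$, so its absolute value is at most $\Phi(M_T-b^m)$. Markov's inequality completes the proof. ∎

We use the following facts about tame sets. The real exponential field is o-minimal (Wilkie (1996)). In an o-minimal field, definable maps do not increase dimension, and a nonempty definable set $S$ satisfies $\dim(\overline S\setminus S)<\dim S$ (van den Dries (1998), Chapter 4, Section 1). Nothing else about tameness is needed. The exceptional set in part (ii) below is the non-properness set, studied for polynomial maps by Jelonek (2002).

**Lemma 4.** *(i) A definable $S\subset\mathbb R^n$ with $\dim S<n$ is disjoint from some closed cube of any given size. (ii) If $F:\mathbb R^k\to\mathbb R^k$ is continuous and definable, some closed cube of any given size has a bounded preimage.*

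*Proof.* Let $\pi(z)=z/(1+\|z\|_2)$, a definable homeomorphism onto the open unit ball.

For (i), the points of $\overline{\pi(S)}$ on the unit sphere lie in $\overline{\pi(S)}\setminus\pi(S)$. They therefore form a set that is empty or has dimension less than $n-1$. So some unit vector $u$ has a neighborhood that misses $\pi(S)$. For large $\tau$, the cube of the given size centered at $\tau u$ is mapped into that neighborhood.

For (ii), let $S$ be the set of finite limits of $F$ along sequences tending to infinity. The set $Z=\{(\pi(x),F(x)):x\in\mathbb R^k\}$ has dimension $k$, and $S$ is the projection of a definable subset of $\overline Z\setminus Z$. So $\dim S<k$, and (i) gives a closed cube that misses $S$. By compactness of the cube, its preimage is bounded. ∎

*Proof of Theorem 2.* Suppose there are $k+2$ tame solutions with distinct persistence. Then $F(\mathbb R^k)\subset\mathbb R^{k+1}$ has dimension at most $k$. By Lemma 4(i) it misses a cube of half-width $R$, which contradicts Lemma 3.

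Now suppose that $k+1$ tame solutions with distinct persistence survive, so that $F$ maps $\mathbb R^k$ to $\mathbb R^k$. By Lemma 4(ii), there are a point $c$ and a box $\mathcal B=[-b,b]^k$ such that $\|F(x)-c\|_\infty\le R$ implies $x\in\mathcal B$. Choose $c'$ with

$$\|c'\|_\infty>R+\max_{x\in\mathcal B}\|F(x)\|_\infty,$$

and apply Lemma 3 to the targets $(c,c',c)$. Then $Q_1$ and $Q_3$ each give $\{x_T\in\mathcal B\}$ probability at least $3/4$. Writing $\mathbf 1$ for the vector of ones, monotonicity gives

$$Q_2(x_T\ge-b\mathbf 1)\ge Q_1(x_T\ge-b\mathbf 1)\ge\tfrac34,\qquad Q_2(x_T\le b\mathbf 1)\ge Q_3(x_T\le b\mathbf 1)\ge\tfrac34.$$

So $Q_2(x_T\in\mathcal B)\ge1/2$. But the disjoint event $\{\|F(x_T)-c'\|_\infty\le R\}$ has $Q_2$-probability at least $3/4$, a contradiction.

The linear model of Section 2 attains $k+1$. Theorem 1, applied to $k$ affinely independent vectors with equal sums, attains $k$. ∎

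### A.4 Proof of Theorem 3

*Step 1: the shocks.* Let $\omega_0,\dots,\omega_k$ be independent stationary Gaussian AR(1) processes with unit variance and persistence $\rho_0,\dots,\rho_k$. Put

$$\sigma^2=\min_l\frac{1-\rho_l}{1+\rho_l}.$$

Each spectral density is at least that of white noise with variance $\sigma^2$. For $l\ge1$ we may therefore write $\omega_{lt}=S_{lt}+e_{lt}$, where the $e_{lt}$ are i.i.d. $N(0,\sigma^2)$ and the processes $\omega_0$, $S_l$, and $e_l$ are all independent. Let $\psi$ be the $N(0,\sigma^2)$ density, and let $K=\sup_u\psi(u)e^{|u|}$.

*Step 2: an index.* Let $\nu$ have the logistic distribution function $\Lambda$. For real $a,b$ define

$$w=a+b+\nu,\qquad v=w+\operatorname{sgn}(w)\,\frac{|a|+|b|}{2},$$

with $\operatorname{sgn}(0)=1$. Then $v$ is increasing in $a$, and $|a-b|\le2|v|$. Its upper tail is

$$G(\tau;a,b)=\Pr(v\ge\tau)=\Lambda(a+b-\chi),\qquad\chi=\operatorname{sgn}(\tau)\Big(|\tau|-\frac{|a|+|b|}{2}\Big)_+.$$

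The function $\chi$ is $1$-Lipschitz in $\tau$ and $\frac12$-Lipschitz in $b$, and $|\chi|\le|\tau|$. Since $\frac14e^{-|u|}\le\Lambda'(u)\le\frac14$, the function $G$ is $\frac14$-Lipschitz in $\tau$, and almost everywhere

$$\partial_bG(\tau;a,b)\ge\tfrac18\,e^{-|a|-|b|-|\tau|}.\tag{A.5}$$

*Step 3: the data.* Choose an increasing grid $(\tau_m)_{m\in\mathbb Z}$, unbounded in both directions, with

$$\tau_{m+1}-\tau_m\le\frac{e^{-3T_m-1}}{2K},\qquad T_m=\max\{|\tau_m|,|\tau_{m+1}|\}.$$

Let $D$ be a smooth function that increases strictly from $-2T_m$ to $2T_m$ on a compact interval $J_m$, where $\dots<J_m<J_{m+1}<\dots$ are separated by gaps. Build each rise, and each fall across a gap, from a smooth step that is flat at its ends. Making each piece long enough, and of length at least one, defines $D$ on $\mathbb R$ with $|D'|,|D''|\le\varepsilon$.

When $\tau_m\le v<\tau_{m+1}$, let $X(a,b,\nu)$ be the unique point of $J_m$ at which $D=a-b$. It exists because $|a-b|\le2T_m$. With i.i.d. logistic $\nu_{lt}$, independent of everything else, set

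$$x_{lt}=X(\omega_{lt},\omega_{0t},\nu_{lt}),\qquad y_t=\beta'x_t+\omega_{0t}.$$

These data are stationary. Since $D(x_{lt})=\omega_{lt}-\omega_{0t}$, we have $y_t=f_l(x_t)+\omega_{lt}$ for every $l$.

*Step 4: solutions $1,\dots,k$ survive.* Raising $a$ weakly raises the interval index $m$, and within an interval it raises $X$. So $x_{lt}$ is nondecreasing in $\omega_{lt}$, and the other inputs do not depend on $\omega_{lt}$. Take $\kappa$ to be the other productivity paths together with the $\nu$'s.

*Step 5: solution $0$ survives.* We show that if $a\sim N(s,\sigma^2)$, then $X(a,b,\nu)$ is stochastically increasing in $b$ for each $s$. It suffices to consider thresholds $z\in J_m$, because a threshold in a gap defines the same event as the right endpoint of the preceding interval. With $c=D(z)$ and $G_m=G(\tau_m;\cdot,\cdot)$,

$$\Pr(X>z)=\int_{a\le b+c}G_{m+1}(a,b)\,\psi(a-s)\,da+\int_{a>b+c}G_m(a,b)\,\psi(a-s)\,da.$$

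This is Lipschitz in $b$. By (A.5), Jensen's inequality, and $E|a|\le|s|+1$, its derivative is almost everywhere at least

$$\tfrac18\,e^{-|b|-T_m-|s|-1}-(G_m-G_{m+1})(b+c,b)\,\psi(u),\qquad u=b+c-s.$$

If $|b+c|+|b|>2T_m$, then $\chi=0$ at both grid points and the second term vanishes. Otherwise $|b|+|s|\le2T_m+|u|$, so the first term is at least $\frac18e^{-3T_m-1-|u|}$. The second term is at most

$$\tfrac14(\tau_{m+1}-\tau_m)\,Ke^{-|u|}\le\tfrac18\,e^{-3T_m-1-|u|}.$$

The derivative is therefore nonnegative.

It follows that the quantile function $q(b,s,\cdot)$ of $X$ is nondecreasing in $b$. Given the paths of $\omega_0$ and the $S_l$, the $x_{lt}$ are independent across $l$ and $t$, with quantile functions $q(\omega_{0t},S_{lt},\cdot)$. So $P$ is also generated by

$$x_{lt}=q(\omega_{0t},S_{lt},U_{lt}),\qquad y_t=\beta'x_t+\omega_{0t},$$

where the $U_{lt}$ are i.i.d. uniform and independent of everything else. With $\kappa=(S,U)$, this model satisfies Assumptions 1 and 2. ∎
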